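# Constrained Shortest Paths with Independent Random Costs: The Optimal Exponent under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The branches of a directed network have integer lengths of absolute value at most $W$, and no loop has negative length. The branch costs are independent nonnegative random variables with arbitrary finite distributions. The risk of a path is the probability that its cost exceeds a bound $c$. A path of risk at most $(1+\varepsilon)\alpha$ is sought which is no longer than any path of risk at most $\alpha$. The bound $c$ is not relaxed.

For $\alpha,\varepsilon\le 1/2$ the computational effort is shown to be governed by the single quantity $\kappa=\varepsilon^{-1}\log_2(1/\alpha)$. A deterministic algorithm is developed whose effort on an input of $N$ bits is $2^{\kappa^{O(1)}}N^{O(\kappa\log^3\kappa)}W^{O(1)}$.

Under the Exponential Time Hypothesis, no deterministic algorithm has effort $f(\alpha,\varepsilon)N^{\kappa^{1-\beta}}$ for any $\beta>0$ and computable $f$. This holds even with zero lengths and with either $\alpha$ or $\varepsilon$ fixed. The exponent of $N$ is thereby determined as $\kappa^{1\pm o(1)}$.

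# CHAPTER I. INTRODUCTION AND PRELIMINARY CONCEPTS

## 1.1 Introduction

The thesis [1] finds shortest paths subject to a cost bound, and it measures the effort by the number of "stepping costs," the bounds at which the answer changes. It also reports that certain optimal paths in probabilistic networks are constrained shortest paths. The question taken up here is how much effort the probabilistic problem requires when nothing is assumed about the shapes of the distributions.

The probability that a path costs more than $c$ is a step function of $c$, possibly with exponentially many steps. If it is recorded only to within a factor $1+\varepsilon$, and only down to the level $\alpha$, about $\varepsilon^{-1}\log(1/\alpha)$ steps remain. This number turns out to be the exponent of the problem. Simply carrying such a record along a path does not prove this, because a new error is made at every branch and the steps have exponentially many possible positions.

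## 1.2 Fundamental Definitions

The network is directed and has $n\ge2$ nodes. Parallel branches are allowed. Branch $e$ has an integer length of absolute value at most $W\ge1$, and loop lengths are nonnegative. It also has a random cost $H_e\ge0$, given by a finite list of rational values (*atoms*) and their rational probabilities. The costs are independent. The input occupies $N$ bits. After a change of unit all atoms are integers.

A *walk* may repeat nodes, while a *path* may not. Unless otherwise stated, both lead from node $1$ to node $n$. The length of a path $\pi$ is $|\pi|$, its cost is $H(\pi)=\sum_{e\in\pi}H_e$, and its *risk* is
$$R_c(\pi)=\Pr[H(\pi)>c].$$
In the cost of a walk, repeated branches contribute independent copies.

The *upper quantile function* of a finitely supported variable $X$ is
$$q(u)=\min\{x:\Pr[X>x]\le u\},\qquad 0<u<1 .$$
It is nonincreasing, and $q(U)$ is distributed as $X$ when $U$ is uniform on $(0,1)$. The expectation of $X$ times the indicator of an event $D$ is written $E[X;D]$.

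## 1.3 The Problem Statement

Given the network, a bound $c$, and rationals $\alpha,\varepsilon\in(0,1/2]$, the *$(\alpha,\varepsilon)$-problem* is to find a path $\pi$ such that
$$R_c(\pi)\le(1+\varepsilon)\alpha,\qquad |\pi|\le\min\{|\pi^*|:R_c(\pi^*)\le\alpha\}. \tag{1-3-1}$$
If no path has risk at most $\alpha$, failure may be reported instead. Throughout,
$$\kappa=\varepsilon^{-1}\log_2(1/\alpha).$$

## 1.4 A Historical Review

Much of the earlier work concerns the knapsack problem, which is the case of a chain of pairs of parallel branches. Kleinberg, Rabani and Tardos [2] and Goel and Indyk [3] treated special distributions. Nikolova et al. [4] treated paths with normal costs. For general distributions, Bhalgat, Goel and Khanna [5], Li and Deshpande [6], and Li and Yuan [7] gave approximation schemes which enlarge the bound $c$.

De [8] kept the knapsack bound exact for several classes of distributions. For bounded kurtosis his exponent is $\tilde O(1/\varepsilon^2)$, with additive error $\varepsilon$ in the risk. De, Khanna and White [9] kept it exact for arbitrary distributions, with risk $O(\sqrt\alpha)+\varepsilon$. An additive scheme must be run with error $\varepsilon\alpha$ to meet (1-3-1). An exponent polynomial in the reciprocal error then becomes polynomial in $1/\alpha$.

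Several earlier ideas are used below.

- Summarizing many light branches by a compound Poisson law is from [7].
- Lemma 2.3 is an inverse concentration theorem of the kind due to Arak [10]. Its greedy selection is familiar from Tao and Vu [11].
- Lemma 2.4 is a relative form of the Kolmogorov–Rogozin–Esseen inequality, proved by the antichain idea of Erdős [12].
- Section 3.3 combines the cost truncation of [1], repeated squaring, and geometric rounding as in [13].

The principal new tool is Theorem 2.1.

## 1.5 Some Known Results

**Chernoff bounds.** Let $Z$ be Poisson, or a sum of independent $[0,1]$-valued variables. Then $\Pr[Z\ge x]\le2^{-x}$ for $x\ge6EZ$, and $\Pr[Z\le EZ/2]\le e^{-EZ/8}$.

**Theorem A** (Zaitsev [14]). There is an absolute constant $C$ with the following property. Let $Z$ be a sum of independent mean-zero variables, each at most $\rho$ in absolute value. Let $G$ be normal with the same mean and variance. Then, for all $x$ and all $u>0$,
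$$\Pr[Z>x+u]\le\Pr[G>x]+Ce^{-u/(C\rho)},$$
and the same holds with $Z$ and $G$ interchanged.

The Exponential Time Hypothesis (ETH) states that 3-SAT with $v$ variables cannot be decided in time $2^{o(v)}$.

**Theorem B** (Guruswami, Lin, Ren, Sun and Wu [15, Theorem 1.2]). Assume ETH. There is a constant $g\in(0,1)$ such that, for every $\beta>0$ and computable $f$, the following cannot be done in time $f(k)m^{O(k^{1-\beta})}$. Given a satisfiable system of $k$ constraints, each on two variables with values in $\{1,\dots,m\}$, find an assignment violating fewer than $gk$ of them.

## 1.6 Contribution of the Research

**Theorem 1.1.** For the networks of Section 1.2 and $\alpha,\varepsilon\in(0,1/2]$, a deterministic algorithm with effort
$$2^{\kappa^{O(1)}}\,N^{O(\kappa\log^3\kappa)}\,W^{O(1)} \tag{1-6-1}$$
produces a list of paths with the following property. For every path $\pi^*$, some listed $\pi$ has $|\pi|\le|\pi^*|$ and
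$$R_c(\pi)\le(1+\varepsilon)R_c(\pi^*)+\varepsilon\alpha\quad\text{for all }c. \tag{1-6-2}$$
The $(\alpha,\varepsilon)$-problem is solved within the same bound.

**Theorem 1.2.** Assume ETH. Let $(\alpha_j,\varepsilon_j)$ be any computable sequence of rational pairs in $(0,1/2]^2$ with $\kappa_j=\Theta(j)$. For no $\beta>0$ and computable $f$ does a deterministic algorithm solve all the $(\alpha_j,\varepsilon_j)$-problems in time $f(\alpha_j,\varepsilon_j)N^{\kappa_j^{1-\beta}}$. This holds for acyclic networks with all lengths zero.

Three consequences are noted.

1. For fixed $\alpha$, the exponent is $(1/\varepsilon)^{1\pm o(1)}$ under ETH. The choice $\alpha=1/2$ in (1-6-2) also gives additive error $O(\varepsilon)$ at every risk level.

2. For fixed $\varepsilon$, the exponent is $(\log(1/\alpha))^{1\pm o(1)}$ under ETH. If $\alpha\ge1/N$ and $W\le N^{O(1)}$, the effort is quasi-polynomial. Under ETH it cannot be polynomial, since the inputs of Theorem 1.2 may be padded to size $1/\alpha$.

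3. Nonnegative lengths of any size can be handled with a factor $1+\delta$ in length. Guess the longest branch of the optimum, of length $d$, delete the longer branches, and round to multiples of $\delta d/n$. Then $W=O(n/\delta)$. The same scaling gives a factor $1-\delta$ in profit for the knapsack problem, with exact capacity and risk at most $(1+\varepsilon)\alpha$.

Chapters II and III prove Theorem 1.1. Chapter IV proves Theorem 1.2.

# CHAPTER II. THE ROUNDING OF RANDOM COSTS

## 2.1 Introduction

In Chapters II and III, $\varepsilon\in(0,1/2]$ and an integer $L\ge40$ are working parameters. They are related to the input in Section 3.5. The symbol "poly" denotes a quantity bounded by $(L/\varepsilon)^{O(1)}$, independently of the network.

**DEFINITION 2.1.** The notation $X\preceq X'$ means that
$$\Pr[X>x]\le(1+O(\varepsilon))\Pr[X'>x]+\mathrm{poly}\cdot2^{-L}\quad\text{for all }x,$$
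with absolute implied constants.

The relation survives the addition of the same independent variable to both sides. It may be chained a bounded number of times.

In this chapter $H_1,\dots,H_k$ are independent variables whose atoms lie in a finite set $A$, and $S=\sum H_i$.

## 2.2 The Rounding Theorem

Each $H_i$ is given a closed set $A_i$ of *regular* values. Other values are *irregular*. For a finite set $T$, write
$$H_i^+=\min\{v\in A_i+T:\ v\ge H_i\}. \tag{2-2-1}$$

**Theorem 2.1.** Suppose $\sum_i\Pr[H_i\notin A_i]\le L$. Then there are a set $\Psi$ of indices and a set $T\subseteq A-A$, containing $0$ and $\max A-\min A$, such that
$$|\Psi|+|T|=O\!\left(\frac L\varepsilon\,\log L\,\log\frac L\varepsilon\right),\qquad \sum_{i\in\Psi}H_i+\sum_{i\notin\Psi}H_i^+\preceq S .$$

Every $i\notin\Psi$ will have a regular atom, so that (2-2-1) is defined. The algorithm will pay a factor $N^{O(1)}$ for each member of $\Psi$ and $T$.

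## 2.3 The Reservoir

In a rare event, the removal of one summand may change the probability enormously. The next lemma confines this effect to $O(L\log L)$ summands, called the *reservoir*. Put $p=2^{-20}$.

**Lemma 2.1.** Let $Y_i$ be independent and finitely supported, with $\Pr[Y_i>0]\le p$. Either there are only $O(L\log L)$ of them, or there are a set $G$ of $O(L\log L)$ indices and numbers $\theta_{20}=0,\theta_{21},\dots,\theta_L$, all but the first being atoms of the $Y_i$, with the following properties. Call a finitely supported variable $V$ *tame* if $\Pr[V>\theta_b]\le2^{-b}$ for $20\le b\le L$.

(i) Each $Y_i$ with $i\notin G$ is tame.

(ii) If $X$ is $\sum_{j\in G}Y_j$ plus an independent variable, and $V$ is tame and independent of $X$, then for all $x$
$$\Pr[X+V>x]\le2\Pr[X>x]+2^{1-L}.$$

**Proof.** Write $Y_i=q_i(U_i)$ with independent uniform $U_i$. For $b=21,\dots,L$ in turn, let $G_b$ consist of the $\lceil64L/b\rceil$ unused indices with largest $q_i(2^{-b})$. Let $\theta_b$ be the least of these values. If the indices run out, the first alternative holds. Otherwise put $G=\bigcup G_b$. Then (i) holds. Moreover, for $j\in G_b$, the variable $Y_j$ satisfies the tameness inequalities up to $b-1$.

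Suppose $V=q(U)$ satisfies those inequalities up to $a$. Then $V\le\theta_b$ whenever $U\ge2^{-b}$ and $b\le a$. Hence, for $X$ independent of $U$,
$$\Pr[X+V>x,\ U\ge2^{-a}]\le\Pr[X>x]+\sum_{b=21}^a2^{-b}\Pr[X+\theta_b>x]. \tag{2-3-1}$$
Let $\Sigma_a$ be the sum of the $Y_j$ over $G_{21},\dots,G_a$. It will be shown that, for all $x$,
$$\sum_{b=21}^a2^{-b}\Pr[\Sigma_a+\theta_b>x]\le\Pr[\Sigma_a>x]+2^{-L}. \tag{2-3-2}$$
This inequality persists when an independent variable is added to $\Sigma_a$. Thus (2-3-1) and (2-3-2), with $a=L$, give (ii).

Let $\phi_b$ be the fraction of $j\in G_b$ with $U_j<2^{1-b}$, and put
$$\Phi=\sum_b\phi_b,\qquad Z=\sum_b b\,|G_b|\,\phi_b\ge64L\Phi .$$
Since $|G_b|\le4L$,
$$E\,2^{Z/2}\le\exp\Big(4L\sum_{b\ge21}2^{1-b/2}\Big)\le2^L .$$
Therefore $\Pr[\Phi>1/8]\le\Pr[Z>8L]\le2^{-2L}$.

Now (2-3-2) is proved by induction, the case $a=20$ being empty. Take $21\le b\le a$ and $j\in G_b$. Apply (2-3-1) and the case $b-1$ of (2-3-2) to $X=\Sigma_a-Y_j$. This gives
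$$\begin{aligned}\Pr[\Sigma_a+\theta_b>x,\ U_j\ge2^{1-b}]&\le2\Pr[\Sigma_a-Y_j+\theta_b>x]+2^{-L}\\&\le2^{b+1}\Pr[\Sigma_a>x,\ U_j<2^{1-b}]+2^{-L}.\end{aligned}$$
The second line holds because $U_j\le2^{-b}$ implies $Y_j\ge\theta_b$.

Average over $j\in G_b$. The left side becomes at least $\frac12(\Pr[\Sigma_a+\theta_b>x]-2^{-2L})$. Multiply by $2^{1-b}$ and sum over $b$. The left side of (2-3-2) is then at most
$$4E[\Phi;\Sigma_a>x]+2^{-18-L}\le\tfrac12\Pr[\Sigma_a>x]+4L\,2^{-2L}+2^{-18-L}.$$
Since $L\ge40$, (2-3-2) follows. ∎

A second lemma permits a concentration estimate inside a rare event, with no loss depending on its probability.

**Lemma 2.2.** Let $U_i$ be independent and uniform. Let $D$ be an event whose conditional probability, given the $U_i$, is nonincreasing in each $U_i$. If $f_i\ge0$ vanishes on $(0,p/4]$, then
$$E\Big[\prod_i(1+f_i(U_i));\,D\Big]\le\Pr[D]\exp\Big(\frac4p\sum_iEf_i(U_i)\Big).$$

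**Proof.** Expand the product and consider the term of an index set $J$. It vanishes unless $U_i>p/4$ for all $i\in J$. For any such values $u_J$, monotonicity gives
$$\Pr[D\mid U_J=u_J]\le\Pr[D\mid U_i\le p/4\text{ for all }i\in J]\le(4/p)^{|J|}\Pr[D].$$
Summing over $J$ gives the bound $\Pr[D]\prod_i(1+\frac4pEf_i(U_i))$. ∎

## 2.4 Proof of Theorem 2.1

**Centering.** Write $H_i=q_i(U_i)$. Put in $\Psi$ the $O(L)$ indices whose probability of being irregular exceeds $p/8$. Their sum is independent of the rest and is ignored from now on.

For each other $i$, choose $u_i\in[p/2,p]$ such that $m_i=q_i(u_i)$ is regular. Put $Y_i=H_i-m_i$ and $Y_i^+=H_i^+-m_i$. Then $\Pr[Y_i>0]\le p$. The event
$$F_i=\{p/4<U_i\le p/2,\ H_i\in A_i\}$$
has probability at least $p/8$. On it, $Y_i^+=Y_i\ge0$.

Apply Lemma 2.1. In its first alternative, put every index in $\Psi$ and stop. Otherwise put $G$ in $\Psi$, put the $\theta_b$ in $T$, and let $I$ be the set of remaining indices. Since $m_i+\theta_b\in A_i+T$, both $Y_i$ and $Y_i^+$ are tame for $i\in I$, whatever else is later added to $T$.

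**Layers and cells.** Define the measure
$$\nu(B)=\sum_{i\in I}\Pr[H_i\notin A_i,\ Y_i\in B].$$
Its total mass is $M\le L$. If $M=0$ nothing is changed by rounding, so assume $M>0$.

Let $b_\ell$ be the upper $2^{-\ell}$-quantile of $\nu/M$, and put $b_0=-\infty$. *Layer* $\ell$, for $1\le\ell\le L$, is the open interval $(b_{\ell-1},b_\ell)$. Put
$$M_\ell=2^{1-\ell}M\ \ge\ \nu((b_{\ell-1},\infty)),\qquad \delta_\ell=\frac{\varepsilon\ell}{L},\qquad s_\ell=\frac{\delta_\ell M_\ell}{\ln(L/\varepsilon)} .$$
For each $\ell$, add to $\Psi$ all $i\in I$ with $\Pr[H_i\notin A_i,\ Y_i>b_{\ell-1}]>s_\ell$. There are at most $\ln(L/\varepsilon)/\delta_\ell$ of them. They remain members of $I$. This completes $\Psi$.

Let primes denote independent copies. For $i\notin\Psi$ define the random measure
$$\mu_i(B)=1_{F_i}\cdot\Pr[H_i'\notin A_i,\ Y_i'-Y_i\in B\mid U_i],\qquad \mu=\sum_{i\notin\Psi}\mu_i .$$
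Because $Y_i\ge0$ on $F_i$, the following bounds always hold:
$$\mu_i(\text{layer }\ell)\le s_\ell,\qquad\mu(\text{layer }\ell)\le M_\ell,\qquad\mu((b_L,\infty))\le L2^{-L}. \tag{2-4-1}$$

Scan layer $\ell$ from left to right. Whenever the $E\mu$-mass accumulated since the last cut exceeds $\delta_\ell M_\ell$, make a cut at the current atom. At most $1/\delta_\ell$ cuts are made. They leave at most $2L/\varepsilon$ open *cells* $B$, each with $E\mu(B)\le\delta_\ell M_\ell$.

Complete $T$ with the cuts, with $b_1,\dots,b_L$, and with $\max A-\min A$. All these points lie in $A-A$. Since $\sum_\ell1/\delta_\ell=O(\varepsilon^{-1}L\log L)$, the size bound holds.

**Interpolation.** Round each $i\notin\Psi$ independently with probability $t$. Let $S_t$ be the resulting centered sum, and $S_t^{(i)}$ the same sum without term $i$. Fix $x$ and put
$$R(t)=\Pr[S_t>x],\qquad Z=x-S_t,\qquad D_\ell=\{Z<b_\ell\}.$$
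The function $R$ is a polynomial, and
$$\frac{dR}{dt}=\sum_{i\notin\Psi}\Pr\big[S_t^{(i)}+Y_i'\le x<S_t^{(i)}+(Y_i')^+\big].$$
The $i$th event is independent of $F_i$. On $F_i$ it reads
$$Y_i'-Y_i\le Z<(Y_i')^+-Y_i .$$
This forces $H_i'$ to be irregular. It also forces $[Y_i'-Y_i,Z]$ to miss $T$. Indeed, a point $y\in T$ in that interval would give $H_i+y\in A_i+T$ and $H_i+y\ge H_i'$, and hence $(Y_i')^+-Y_i\le y\le Z$.

Let $B(Z)$ be the component of $\mathbb R\setminus T$ containing $Z$, empty if $Z\in T$. It follows that
$$\frac{dR}{dt}\le\frac8p\,E\,\mu(B(Z))\le\frac8p\Big(L2^{-L}+\sum_{\ell=1}^LE\big[\max_B\mu(B);\,D_\ell\big]\Big), \tag{2-4-2}$$
where the $\ell$th maximum is over the cells of layer $\ell$.

**The mass of a cell.** Rounding is monotone, so $D_\ell$ satisfies the hypothesis of Lemma 2.2. For a cell $B$ of layer $\ell$, take $f_i=e^{\mu_i(B)/s_\ell}-1$. By (2-4-1), $f_i\le2\mu_i(B)/s_\ell$. If $\Pr[D_\ell]>0$, the lemma gives
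$$E\big[e^{\mu(B)/s_\ell}\mid D_\ell\big]\le(L/\varepsilon)^{8/p}.$$
Sum over the cells and apply Jensen's inequality:
$$E\big[\max_B\mu(B)\mid D_\ell\big]\le s_\ell\ln\big(2(L/\varepsilon)^{1+8/p}\big)=O(\delta_\ell M_\ell).$$
Thus (2-4-2) becomes
$$\frac{dR}{dt}\le O\Big(\frac\varepsilon L\Big)\sum_{\ell=1}^L\ell\,2^{-\ell}M\Pr[D_\ell]+O(L2^{-L}). \tag{2-4-3}$$

**Comparison with the risk.** Couple a sample $y$ of $\nu/M$ with the *rank* $\lfloor\log_2(1/U)\rfloor$, by taking $y$ to be the upper $U$-quantile. Give each irregular outcome $Y_i=y$, $i\in I$, an independent rank drawn from the conditional law given $y$. The expected number of outcomes of rank $\ell$ is then $2^{-\ell-1}M$. Rank $\ell\ge1$ implies $Y_i\ge b_\ell$.

Let $\Lambda$ be the sum of the ranks. By independence,
$$E\,2^{\Lambda/2}\le\exp\Big(M\sum_{\ell\ge0}2^{-\ell-1}(2^{\ell/2}-1)\Big)\le e^L .$$
Since $\Lambda\le3\cdot2^{\Lambda/4}$, we have $E[\Lambda;\Lambda>12L]\le3\cdot2^{-3L}e^L\le2^{-L}$. Hence
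$$E[\Lambda;S_t>x]\le12L\,R(t)+2^{-L}.$$

On the other hand, for $i\in I$ the $i$th term of $S_t$ is tame. Lemma 2.1 gives
$$\Pr[S_t^{(i)}+b_\ell>x]\ge\tfrac12\Pr[D_\ell]-2^{-L}.$$
If this event occurs and $i$ has rank $\ell$, then $S_t>x$. The two events are independent, so
$$E[\Lambda;S_t>x]\ge\sum_{\ell=1}^L\ell\,2^{-\ell-1}M\big(\tfrac12\Pr[D_\ell]-2^{-L}\big).$$

The sum in (2-4-3) is therefore at most $48L\,R(t)+8L2^{-L}$. Consequently
$$dR/dt\le O(\varepsilon)R(t)+O(L2^{-L}).$$
Integration gives $R(1)\le(1+O(\varepsilon))R(0)+O(L2^{-L})$. Neither $\Psi$ nor $T$ depends on $x$, and the theorem is proved. ∎

## 2.5 The Regular Values

It remains to find regular sets with a short description. Let $\Delta_i=H_i-H_i'$, and define
$$Q(\tau)=\sup_x\Pr[x<S\le x+\tau],\qquad V(\tau)=\sum_iE\min(1,\Delta_i^2/\tau^2).$$
With independent fair signs $\xi_i$, the sum $S$ is distributed as
$$\tfrac12\sum(H_i+H_i')+\tfrac12\sum\xi_i\Delta_i. \tag{2-5-1}$$

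**Lemma 2.3.** If $Q(\tau)>2^{-L}$, there are $g_1,\dots,g_r\in A-A$, with $r\le2L$, such that the set
$$\Gamma=\Big\{\sum_j\sigma_jg_j:\ \sigma_j\in\{-1,0,1\}\Big\}+[-\tau,\tau] \tag{2-5-2}$$
satisfies $\sum_i\Pr[\Delta_i\notin\Gamma]\le3L$.

**Proof.** Reveal the $\Delta_i$ in order. Append $\Delta_i$ to the list of generators if it lies outside the current $\Gamma$. Let $z_i$ be the conditional probability of appending at step $i$, given the earlier steps. Let $r$ be the final number of generators.

Two different choices of the signs at the appended indices give values of (2-5-1) that differ by more than $\tau$. This is seen by considering the last index at which they differ. Hence $E\,2^{-r}\ge Q(\tau)>2^{-L}$.

With $a=1-2^{-1/2}$, the variable $2^{-r/2}/\prod(1-az_i)$ is the final value of a martingale of mean one. Comparing the two expectations, some outcome must satisfy
$$2^{-r/2}\prod(1-az_i)>2^{-L}.$$
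For that outcome $r\le2L$ and $\sum z_i\le(L\ln2)/a\le3L$. Its final set $\Gamma$ contains all the earlier ones, so $\Pr[\Delta_i\notin\Gamma]\le z_i$ for this fixed $\Gamma$. ∎

**Lemma 2.4.** Let $K_0=\lceil C_0L/\varepsilon^2\rceil$, with $C_0$ a large absolute constant. If $V(\tau)>K_0$, then $S+\tau\preceq S$.

**Proof.** Use (2-5-1) and condition on the pairs $(H_i,H_i')$. Except with probability $e^{-K_0/8}$, we have $\sum\min(1,\Delta_i^2/\tau^2)\ge K_0/2$. One can then form greedily at least $K_0/12$ disjoint blocks of indices, each with $\sum\Delta_i^2\ge4\tau^2$.

A block sum $B=\sum\xi_i\Delta_i$ is symmetric and has $EB^4\le3(EB^2)^2$. The Paley–Zygmund inequality gives $\Pr[|B|\ge\tau]\ge3/16$. Except with probability $e^{-K_0/512}$, the number $h$ of blocks with $|B|\ge\tau$ is therefore at least $K_0/128$. Condition on everything except the signs of these $h$ block sums.

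Start with all these signs negative and change them one at a time, in random order. The $j$th configuration is uniform among those with $j$ positive signs. Give it the weight $w_j=\binom hj2^{-h}$. The probability of any event is the expected total weight of the configurations on this chain that belong to it.

Each change raises $S$ by at least $\tau$. Thus at most one configuration, say the $j$th, has $x-\tau<S\le x$, and all later ones have $S>x$.

If $j>h/2+\sqrt{hL}$, then $w_j\le e^{-2L}$ by Hoeffding's inequality. Otherwise, for large $C_0$,
$$\frac{w_{i+1}}{w_i}=\frac{h-i}{i+1}\ge1-\frac\varepsilon6\qquad\text{for } j\le i\le j+3/\varepsilon .$$
The next $\lceil2/\varepsilon\rceil$ weights are then each at least $w_j/2$, so $w_j\le\varepsilon\sum_{i>j}w_i$. Altogether,
$$\Pr[x-\tau<S\le x]\le\varepsilon\Pr[S>x]+O(2^{-L}).\qquad∎$$

# CHAPTER III. THE ALGORITHM

## 3.1 The Approximate Network

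Let $A$ be the set of all atoms in the network. Fix a path $\pi^*$, and let $S=H(\pi^*)$. The quantities chosen below with reference to $\pi^*$ will be found by enumeration.

Let $\tau$ be the least of $1,2,4,\dots$ with $Q(\tau)>2^{-L}$ and $V(\tau)\le K_0$. Both conditions hold once $\tau>n\max A$.

**Assertion 3.1.** If $X$ is integer-valued and $X\preceq S+\tau/2$, then $X\preceq S$.

**Proof.** If $\tau\ge2$, then either $Q(\tau/2)\le2^{-L}$ or Lemma 2.4 applies to $\tau/2$. In both cases $S+\tau/2\preceq S$. If $\tau=1$, apply the hypothesis at the threshold $\lfloor x\rfloor+1/2$. ∎

Take $\Gamma$ from Lemma 2.3. For every branch $e$ of the network, let $a_e$ be the least atom $a$ of $H_e$ which minimizes
$$\frac{\Pr[H_e-a\notin\Gamma]}{3L}+\frac{E\min(1,(H_e-a)^2/\tau^2)}{K_0}. \tag{3-1-1}$$
Averaging over $a=H_e'$ shows that these minima sum to at most $2$ along $\pi^*$. With $A_e=a_e+\Gamma$, the irregular probabilities on $\pi^*$ therefore sum to at most $6L$.

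Theorem 2.1, with $6L$ in place of $L$, supplies $\Psi\subseteq\pi^*$ and $T$. Define $H_e^+$ by (2-2-1) for every branch of the network outside $\Psi$.

The rounded cost is next split into a deterministic *shift* and a variable that is usually zero. With $C_1$ a large integer constant, put
$$\rho=\frac{\tau}{C_1L},\qquad K=2K_0(C_1L)^2,\qquad\gamma=\frac\rho K .$$
Call $e$ *quiet* when $|H_e-a_e|\le\rho$. This event has positive probability, and on it $H_e^+=H_e$. Let the shift $h_e$ and the number $v_e\le\rho^2$ be the conditional mean and variance of $H_e$ on this event. Define $X_e$ as follows.

- If $e$ is quiet, $X_e$ equals $\rho$ or $-\rho$, each with probability $v_e/(2\rho^2)$, and otherwise equals $0$.
- If $e$ is not quiet, $X_e$ is $H_e^+-h_e$ rounded up to a multiple of $\gamma$.

Let $\mathcal D$ be the set of multiples of $\gamma$ within $2\tau$ of $T+\{\sum\sigma_jg_j\}$. It contains $0$ and all values of all $X_e$, and $|\mathcal D|\le2^{\mathrm{poly}}$.

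Both $\Pr[X_e\ne0]$ and $\Pr[e\text{ is not quiet}]$ are at most $E\min(1,(H_e-a_e)^2/\rho^2)$. By (3-1-1), each of these probabilities therefore sums to at most $K$ over $\pi^*\setminus\Psi$.

**Lemma 3.1.** (a) For every finite sequence of branches outside $\Psi$,
$$\sum H_e^+\preceq\sum(h_e+X_e)+\tau/4 .$$
(b) For the branches of $\pi^*\setminus\Psi$,
$$\sum(h_e+X_e)\preceq\sum H_e^++\tau/4 .$$

**Proof.** Condition on which terms are quiet and on the costs of the others. For a quiet term, $H_e^+-h_e$ and $X_e$ have mean zero and equal variance, and both are bounded by $2\rho$. Apply Theorem A twice, with $u=\tau/16$. For large $C_1$, the two quiet sums then bound each other's tails with a shift of $\tau/8$ and an additive error $O(2^{-L})$.

For every other term, $0\le h_e+X_e-H_e^+<\gamma$. This proves (a). In (b), at most $6K$ terms fail to be quiet, except with probability $2^{-6K}$, and $6K\gamma\le\tau/8$. ∎

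## 3.2 Reduction to Several Cost Weights

Apply Theorem 2.1 a second time, to the variables $X_e$ for $e\in\pi^*\setminus\Psi$. Use the regular set $\{0\}$, with $\mathcal D$ in place of $A$ and $K$ in place of $L$. This gives sets $\Psi'$ and $T'\subseteq\mathcal D-\mathcal D$, both of size poly. There are only $2^{\mathrm{poly}}$ possibilities for $T'$, so this application adds nothing to the exponent of $N$.

For every $e\notin\Psi$, let $X_e^+$ be the least member of $T'$ that is at least $X_e$. Put
$$p_e(v)=\Pr[X_e^+=v]\quad(v\in T'\setminus\{0\}),\qquad p_e=\sum_vp_e(v),\qquad\theta=\varepsilon/K^2 .$$
Let $\lambda_v$ be the sum of $p_e(v)$ over $\pi^*\setminus(\Psi\cup\Psi')$. Call $v$ *negligible* if $\lambda_v\le\theta2^{-L}/|T'|$.

While some nonnegligible $v$ has a term $p_e(v)>\theta\lambda_v$, move $e$ into $\Psi'$ and recompute. Each move multiplies that $\lambda_v$ by less than $1-\theta$, so only poly moves occur. Members of $\Psi'$ are left unrounded, so the conclusion of Theorem 2.1 persists.

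The remaining branches of $\pi^*$ are called *light*. They satisfy
$$p_e\le2\varepsilon/K,\qquad p_e(v)\le\theta\lambda_v\ \text{ for nonnegligible }v,\qquad\sum_v\lambda_v\le K. \tag{3-2-1}$$

Let $\Pi(\lambda)=\sum_vv\,N_v$, where the $N_v$ are independent Poisson variables with means $\lambda_v$.

**Lemma 3.2.** (a) Suppose a sequence of branches has $p_e\le2\varepsilon/K$, and its totals $\lambda'_v=\sum_ep_e(v)$ satisfy $\sum_v\lambda_v'\le3K$. Then $\sum X_e^+\preceq\Pi(\lambda')$.

(b) For the light branches of $\pi^*$, $\Pi(\lambda)\preceq\sum X_e^+$.

(c) Let $\lambda'$ and $\lambda$ have sums at most $3K$. Suppose they agree coordinatewise within factors $e^{\pm\varepsilon/K}$ after each is decreased by at most $2^{-L}$ in total. Then $\Pi(\lambda')\preceq\Pi(\lambda)$.

**Proof.** Compare the laws of the vectors $(n_v)$ that count the occurrences of each value. In every case the total count $s$ exceeds $20K$ with probability at most $2^{-L}$. Assume $s\le20K$, and list the values with multiplicity as $v_1,\dots,v_s$.

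For the branches in (a) or (b), the probability of the count vector is
$$\frac{\prod_e(1-p_e)}{\prod_vn_v!}\sum_{e_1,\dots,e_s\ \mathrm{distinct}}\ \prod_{j=1}^s\frac{p_{e_j}(v_j)}{1-p_{e_j}},$$
where "distinct" refers to positions in the sequence. Here
$$\prod_e(1-p_e)=e^{-\sum p_e+O(\varepsilon)},\qquad\prod_j(1-p_{e_j})=e^{O(\varepsilon)}.$$
Dropping distinctness bounds the expression by $e^{O(\varepsilon)}$ times the Poisson probability. This proves (a).

In (b), a negligible value occurs in $\Pi(\lambda)$ with probability at most $2^{-L}$. If none occurs, choose $e_1,\dots,e_s$ successively. By (3-2-1), the sum of $\prod_jp_{e_j}(v_j)$ over distinct choices is at least
$$(1-s\theta)^s\prod_j\lambda_{v_j}=e^{-O(\varepsilon)}\prod_j\lambda_{v_j}.$$
This gives the reverse comparison.

In (c), the decreases change the laws by at most $2^{-L}$ each in total variation. The factors change each Poisson probability with $s\le20K$ by a factor $e^{O(\varepsilon)}$. ∎

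The branches of $\Psi'$ are too many to be guessed. Only their approximate distributions are recorded. Let $P=\mathrm{poly}$ be the bound on $|\Psi|+|\Psi'|$ furnished by the construction.

**DEFINITION 3.1.** The *type* of $e$ is the list of upper quantiles of $X_e$ at the levels $e^{-j\varepsilon/P}$, for $1\le j\le\lceil LP/\varepsilon\rceil$.

There are $2^{\mathrm{poly}}$ types.

**Assertion 3.2.** If two sequences of at most $P$ branches have the same multiset of types, their sums $\sum X_e$ are related by $\preceq$.

**Proof.** We have $\Pr[X>x]\le u$ exactly when $q(u)\le x$. Equal types therefore give
$$\Pr[X_e>x]\le e^{\varepsilon/P}\Pr[X_{e'}>x]+2^{-L}.$$
Replace the terms one at a time. ∎

An *auxiliary network* is now formed on the same nodes. Each copy of a branch keeps its length.

- A branch $e\in\Psi$ has one copy, labelled $e$, with shift zero.
- Every other branch has a *typed* copy, labelled by its type, with shift $h_e$.
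- If also $p_e\le2\varepsilon/K$, it has an unlabelled *light* copy, with shift $h_e$ and cost weights $p_e(v)$.

Labelled copies have zero cost weights. The path $\pi^*$ is represented by using typed copies on $\Psi'$ and light copies on its light branches.

## 3.3 Networks With Several Cost Weights

Truncate every cost weight to a multiple of $2^{-L}/(2n|T'|)$. On a walk of fewer than $2n$ branches, this decreases the weights by at most $2^{-L}$ altogether.

**Lemma 3.3.** With effort $2^{\mathrm{poly}}(NW)^{O(1)}$ one can list walks of fewer than $2n$ branches in the auxiliary network with the following property. For every path with at most $P$ labels, some listed walk has

- the same length and the same multiset of labels,
- no larger total shift, and
- truncated weight totals within factors $e^{\pm\varepsilon/K}$ of those of the path.

**Proof.** Put $J=\lceil\log_2n\rceil$ and $\zeta=\varepsilon/(KJ)$. The *class* of a positive truncated total $y$ is $\lfloor(\ln y)/\zeta\rfloor$. Zero has a class of its own. The *key* of a walk between any two nodes consists of its ends, its length, its multiset of labels, and the classes of its totals.

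Let $\mathcal W_0$ contain all single branches and all empty walks. To obtain $\mathcal W_j$, form all concatenations of two members of $\mathcal W_{j-1}$ having at most $P$ labels in all. For each key, keep one of least shift.

Every path of at most $2^j$ branches and at most $P$ labels, between any two nodes, has a representative in $\mathcal W_j$ as in the statement, with factors $e^{\pm j\zeta}$. This follows by induction: halve the path, concatenate the representatives of the halves, and pass to the retained walk with the same key. The last step loses only a factor $e^{\pm\zeta}$. The required list is taken from $\mathcal W_J$.

Each total has at most $\mathrm{poly}\cdot\log^2n$ classes. Since $(\ln n)^d\le d!\,n$ for every $d$, the number of class vectors is at most $2^{\mathrm{poly}}n$. The number of keys is thus $2^{\mathrm{poly}}n^{O(1)}W$. All numbers involved have at most $\mathrm{poly}\cdot N^{O(1)}$ bits. ∎

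## 3.4 The Probabilistic Constrained Shortest Path Algorithm

**Step 1.** Enumerate $\tau$, the generators $g_1,\dots,g_r$, the set $T$ and the branch set $\Psi$, within the bounds of Section 3.1.

**Step 2.** For each choice compute $a_e$, $h_e$, the law of $X_e$, and $\mathcal D$.

**Step 3.** Enumerate $T'\subseteq\mathcal D-\mathcal D$ within its size bound, and form the auxiliary network. Only sets $T,T'$ containing the two points prescribed in Theorem 2.1 are tried.

**Step 4.** List the walks of Lemma 3.3.

**Step 5.** Delete loops from each walk and record the resulting path of the original network.

## 3.5 Proof of Validity

Consider the choices belonging to $\pi^*$. Let $w$ be the walk supplied by Lemma 3.3, and $\pi$ the path obtained from it. Loop lengths and costs are nonnegative. Hence $|\pi|\le|w|=|\pi^*|$ and $H(\pi)\preceq H(w)$.

Both $w$ and $\pi^*$ use each branch of $\Psi$ exactly once. Put
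$$B=\sum_{e\in\Psi}H_e+\sum_{e\in\pi^*\setminus\Psi}h_e .$$
Let $\lambda'$ be the untruncated weight totals of $w$. Their sum is at most $e^{\varepsilon/K}K+1\le3K$. With independent summands in each line,
$$\begin{aligned}
H(w)&\preceq B+\sum_{w,\ \mathrm{typed}}X_e+\sum_{w,\ \mathrm{light}}X_e^++\tau/4\\
&\preceq B+\sum_{\Psi'}X_e+\Pi(\lambda')+\tau/4\\
&\preceq B+\sum_{\Psi'}X_e+\sum_{\pi^*,\ \mathrm{light}}X_e^++\tau/4\\
&\preceq B+\sum_{\pi^*\setminus\Psi}X_e+\tau/4\\
&\preceq\sum_\Psi H_e+\sum_{\pi^*\setminus\Psi}H_e^++\tau/2\\
&\preceq S+\tau/2 .
\end{aligned}$$
The six lines are justified as follows.

1. $H_e\le H_e^+$, Lemma 3.1(a), $X_e\le X_e^+$, and the bound on the shift of $w$.
2. Assertion 3.2 and Lemma 3.2(a).
3. Lemma 3.2(c), followed by Lemma 3.2(b).
4. The second application of Theorem 2.1.
5. Lemma 3.1(b).
6. The first application of Theorem 2.1.

Assertion 3.1 now gives $H(\pi)\preceq H(\pi^*)$.

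Take the working $\varepsilon$ to be the input $\varepsilon$ divided by a large constant. Take $L=\lceil C\log_2(1/(\alpha\varepsilon))\rceil$ with $C$ large. The additive term $\mathrm{poly}\cdot2^{-L}$ is then at most $\varepsilon\alpha$, and (1-6-2) follows.

The computational effort is counted as follows. We have $L/\varepsilon=O(\kappa\log\kappa)$ and $|A-A|\le N^2$, and $\tau$ has $O(N)$ possible values. Step 1 therefore makes $N^{O(\kappa\log^3\kappa)}$ choices. For each choice, the remaining steps take $2^{\kappa^{O(1)}}(NW)^{O(1)}$ operations. This is (1-6-1).

To solve the $(\alpha,\varepsilon)$-problem, form the list with $\varepsilon/3$. Estimate the risk of each listed path by convolving its branch costs one at a time. After each convolution, divide the distribution into $\lceil3n/(\varepsilon\alpha)\rceil$ consecutive parts of equal probability, and move each part to its largest value.

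Each such move lowers no tail probability and raises none by more than $\varepsilon\alpha/(3n)$. The estimate thus lies between $R_c(\pi)$ and $R_c(\pi)+\varepsilon\alpha/3$. Computing it takes $(N/(\varepsilon\alpha))^{O(1)}$ operations, which is within (1-6-1).

Return a shortest listed path whose estimate is at most $(1+\varepsilon)\alpha$. The representative of any path of risk at most $\alpha$ qualifies. Theorem 1.1 is proved. ∎

# CHAPTER IV. THE LOWER BOUND

## 4.1 The Embedding Theorem

Let $g$ be the constant of Theorem B.

**Theorem 4.1.** There is a constant $c_0>0$ with the following property. Let $\alpha,\varepsilon\in(0,1/2]$ be rational. Let a satisfiable system of $k\le c_0\kappa$ binary constraints over $\{1,\dots,m\}$ be given. In time $f_0(\alpha,\varepsilon)m^{O(1)}$, with $f_0$ computable, one can construct an acyclic network with zero lengths and a bound $c$ such that

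(i) some path has risk $\alpha$, and

(ii) every path of risk at most $(1+\varepsilon)\alpha$ yields an assignment violating fewer than $gk$ constraints.

## 4.2 Proof of Validity

**The network.** It is a chain of *stages*, each a bundle of parallel branches. Each variable that occurs has a stage with one branch for each value. Each constraint has a stage with one branch for each allowed pair of values.

There are $2k$ incidences between a constraint and one of its variables. A path gives each incidence two values: $a$ from the variable stage and $a'$ from the constraint stage. The incidence is *inconsistent* if $a\ne a'$. Every constraint violated by the chosen variable values has an inconsistent incidence.

Put $Z=2m+1$ and $B=16kZ$. Distribute the indices $1,\dots,4k$ among the incidences, two to each. Give one of the two the sign $\sigma=1$ and the other the sign $\sigma=-1$. For an index $j$ of sign $\sigma$:

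- the variable branch with value $a$ receives the atom $B+jZ+\sigma a$, said to have index $j$;
- a constraint branch giving the value $a'$ receives the atom $B-jZ-\sigma a'$, said to have index $-j$.

Every branch also has the atom $0$. Put
$$D=\lceil10/g\rceil,\qquad\omega=\frac1{1+D\varepsilon},\qquad q=\frac{\omega^{13k}}{512k}.$$
On each branch, let the probabilities be proportional to $1$ for the atom $0$, and to $q\omega^j$ for the atom of positive or negative index $j$. These probabilities are the same on all branches of a stage.

The sum of all the weights $q\omega^j$ is
$$\Omega\le8kq\,\omega^{-4k}\le1 .$$
The probability $P_0$ that a path costs zero is therefore at least $e^{-\Omega}\ge1/3$.

**The risk of a path.** Take $c=2B$. Fewer than two nonzero atoms never exceed $c$, and three or more always do. Two atoms with indices $j+j'\ne0$ exceed $c$ exactly when $j+j'>0$. None of these cases depends on the path. Let $R_0$ be their total contribution to the risk.

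The atoms of indices $j$ and $-j$ together exceed $c$ exactly when $\sigma(a-a')>0$. This happens for exactly one of the two indices of an inconsistent incidence, and for neither index of a consistent one. Hence
$$R_c(\pi)=R_0+P_0q^2\cdot(\text{number of inconsistent incidences}). \tag{4-2-1}$$

For each $d\ge1$, at most $8k$ pairs have $j+j'=d$. Also $\sum_{d\ge1}\omega^d=1/(D\varepsilon)$. Outcomes with three or more atoms have total weight at most
$$\sum_{h\ge3}\frac{\Omega^h}{h!}\le\Omega^3\le k^2q^2\omega^k\le\frac{kq^2}{D\varepsilon}.$$
Therefore $R_0\le9kP_0q^2/(D\varepsilon)$.

Put $\Delta=gkP_0q^2$, the excess risk caused by $gk$ inconsistent incidences. Then
$$\Delta>\varepsilon R_0\qquad\text{and}\qquad\Delta>2\varepsilon\alpha. \tag{4-2-2}$$
The first inequality follows from $D\ge10/g$. For the second it suffices that
$$\varepsilon k\,\alpha\,\omega^{-26k}<g/(6\cdot512^2).$$
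Now $\varepsilon k\le c_0\log_2(1/\alpha)$, so $\omega^{-26k}\le e^{26D\varepsilon k}\le\alpha^{-1/2}$ when $c_0$ is small. The left side is then at most $c_0\sqrt\alpha\log_2(1/\alpha)\le2c_0$, which is small enough for a suitable $c_0$.

**Adjustment to the level $\alpha$.** The number $R_0$ is computable from $\varepsilon$ and the incidence structure alone. One more branch is appended.

If $R_0\ge\alpha$, let $B'$ exceed every possible path cost. The new branch costs $B'$ with probability $\alpha/R_0$, and $0$ otherwise. Raise $c$ by $B'$. Every risk is multiplied by $\alpha/R_0$.

If $R_0<\alpha$, the new branch costs $c+1$ with probability $y=(\alpha-R_0)/(1-R_0)\le1/2$, and $0$ otherwise. A risk $R$ becomes $y+(1-y)R$.

In both cases a satisfying assignment gives a path of risk exactly $\alpha$. By (4-2-1) and (4-2-2), a path with at least $gk$ inconsistent incidences has risk greater than $(1+\varepsilon)\alpha$. Theorem 4.1 is proved. ∎

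**Proof of Theorem 1.2.** Given a satisfiable system of $k$ constraints, choose $j=O(k)$ with $k\le c_0\kappa_j$. Then $\kappa_j=O(k)$. Apply the supposed algorithm to the network of Theorem 4.1. It finds an assignment violating fewer than $gk$ constraints in time $f_1(k)m^{O(k^{1-\beta})}$, with $f_1$ computable. This contradicts Theorem B. ∎

## 4.3 A Comparison

The two bounds count the same thing. In Chapter IV, a constant multiple of $\kappa$ comparisons between cost values together affect the risk by a factor $1+\varepsilon$. In Chapter II, $O(\kappa\log^3\kappa)$ branches and cost differences suffice for every path. Once these are known, what remains is a deterministic constrained shortest path problem with several cost weights.

It is the exponent of $N$ that has been determined. The factor $2^{\kappa^{O(1)}}$ is not claimed to be optimal, and the constants make the algorithm unsuitable for practical use. The lower bound is proved for chains of parallel branches and is not asserted for the ordinary knapsack problem.
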